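# Sharp Bandwidth Conditions for Functional Limit Laws over Convex Sets and Unimodal Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** Deheuvels obtained a law of the logarithm for kernel estimators of a continuous density on $\mathbb R^d$, on rectangles where the density is positive. It is uniform over kernels of bounded Hardy–Krause variation and over bandwidths $h\in[a_n,b_n]$, where $na_n/\log n\to\infty$ and $b_n\to0$. In this setting we determine when the law extends to uniformly bounded kernels with convex level sets in a fixed ball. It always does for $d\le2$. It does if and only if $\log(nb_n)=o((\log n)^{2/3})$ for $d=3$, and if and only if $nb_n=o((\log n)^{(d+1)/(d-3)})$ for $d\ge4$. The same conditions govern the functional limit law indexed by convex sets. The main step shows that the counting discrepancy of $n$ uniform random points in $[0,1]^3$ with respect to convex sets has exact order $n^{1/2}(\log n)^{3/4}$.

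**Keywords** Functional limit laws · Kernel density estimation · Convex sets · Isotropic discrepancy

**AMS Subject Classification** Primary 60F17; Secondary 62G07, 60D05

## 1 Introduction and Motivation

We study how far the class of kernels can be enlarged in the uniform-in-bandwidth limit laws of Deheuvels [5]. Let $X_1,X_2,\ldots$ be independent and identically distributed [iid] random vectors of $\mathbb R^d$ with a continuous density $f$. Let $\mathbf I$ be a compact rectangle with nonempty interior on which $f>0$, and set $f^*:=\max_{\mathbf I}f$. For a kernel $K$ and a bandwidth $h>0$, put

$$f_{n;h;K}(x):=(nh)^{-1}\sum_{i=1}^nK\big(h^{-1/d}(X_i-x)\big).$$

Throughout, $\mathcal H_n:=[a_n,b_n]$, where $0<a_n\le b_n$ and

$$na_n/\log n\to\infty,\qquad b_n\to0.\tag{1.1}$$

With $\log_+u:=\log(u\vee e)$, define, for a class $\mathcal K$ of kernels,

$$D_n^\pm(\mathcal K):=\sup_{K\in\mathcal K}\sup_{h\in\mathcal H_n}\left|\Big\{\frac{nh}{2\log_+(1/h)}\Big\}^{1/2}\sup_{x\in\mathbf I}\pm\{f_{n;h;K}(x)-\mathbb Ef_{n;h;K}(x)\}-\sqrt{f^*}\,\|K\|_2\right|.$$

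Theorem 12.1.1 of [5] states that $D_n^\pm(\mathcal K)\to0$ in probability for right-continuous kernels of integral 1 with a common bounded support and uniformly bounded Hardy–Krause variation. On the line, the variation condition covers all unimodal kernels of bounded height. For $d\ge2$ it excludes even the uniform kernel on a ball. We ask whether unimodality can replace it.

Let $\mathbf B$ be the closed unit ball, and write $|E|$ for the Lebesgue measure of a set $E$. Fix $M>1/|\mathbf B|$. Fix also $0<\beta<1$; when $d\ge4$, we allow $\beta=1$ as well. We consider three classes.

- $\mathcal U$ consists of the *unimodal* kernels $K:\mathbb R^d\to[0,M]$. These vanish outside $\mathbf B$, have integral 1, and have closed convex level sets $\{K\ge t\}$.
- $\mathcal W$ consists of the members of $\mathcal U$ of the form $1_C/|C|$, with $C=-C$.
- $\mathcal U_{\beta,H}$ consists of the even members of $\mathcal U$ such that $|K(y)-K(y')|\le H|y-y'|^\beta$ for all $y,y'$.

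Set

$$\psi_d(m):=\begin{cases}1,&d\le2,\\(\log_+m)^{3/4},&d=3,\\ m^{(d-3)/(2d+2)},&d\ge4,\end{cases}\qquad\quad\rho_n:=\frac{\psi_d(nb_n)}{\sqrt{\log_+(1/b_n)}}.$$

**Theorem 1.1** *Assume (1.1). Let $\mathcal K$ be $\mathcal U$, or $\mathcal W$, or $\mathcal U_{\beta,H}$ with $H\ge H_0(d,M,\beta)$. There are constants $c_1,c_2>0$, depending only on $d,M,\beta,f^*$, such that, for each sign and each $\varepsilon>0$,*

$$\mathbb P\big(c_1\rho_n-\varepsilon\le D_n^\pm(\mathcal K)\le c_2\rho_n+\varepsilon\big)\to1.\tag{1.2}$$

*Thus $D_n^\pm(\mathcal K)\to0$ in probability whenever $d\le2$. For $d\ge3$, this convergence holds if and only if*

$$\begin{cases}\log(nb_n)=o\big((\log n)^{2/3}\big)&\text{when }d=3,\\ nb_n=o\big((\log n)^{(d+1)/(d-3)}\big)&\text{when }d\ge4.\end{cases}\tag{1.3}$$

*Remark 1.1*

1°) Condition (1.1) asks for many observations in each window, whereas (1.3) limits their number. For $d=4$, the law holds exactly when $\log n\ll na_n\le nb_n\ll(\log n)^5$. Symmetry and a common Hölder condition do not enlarge this range.

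2°) For $h=n^{-\gamma}$ with $0<\gamma<1$, the law fails in every dimension $d\ge3$. By (1.2), $\sup_{K\in\mathcal K}\sup_{\mathbf I}|f_{n;h;K}-\mathbb Ef_{n;h;K}|$ then has exact order $(nh)^{-1/2}(\log n)^{3/4}$ in probability for $d=3$, and $(nh)^{-2/(d+1)}$ for $d\ge4$.

3°) The results of [5] extend those of Deheuvels and Mason [6] and Deheuvels and Ouadah [7]. Mason [16], Einmahl and Mason [10], Varron [22], and Varron and Van Keilegom [23] treat classes with polynomial covering numbers. The covering numbers of $\mathcal U$ are not polynomial when $d\ge2$.

4°) We determine the order of the error in (1.2), but not the best constants $c_1,c_2$.

Section 2 states the functional limit law and the discrepancy theorem behind Theorem 1.1, establishes the geometric lemmas, and deduces Theorem 1.1. Section 3 contains the probabilistic arguments and the construction of the extremal kernels. Below, $c$ and $c'$ denote positive constants which may change from line to line.

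## 2 Functional Limit Laws

### 2.1 Main Result

For $x\in\mathbf I$ and a bounded measurable $g$, set

$$\xi_n(h;x;g):=\frac{\sum_{i=1}^n\big\{g(h^{-1/d}(X_i-x))-\mathbb Eg(h^{-1/d}(X_i-x))\big\}}{\sqrt{2nhf(x)\log_+(1/h)}}.$$

We identify sets with their indicators. Let $\mathcal C$ be the class of compact convex subsets of $\mathbf B$, including $\emptyset$. Let $\Delta$ be the Hausdorff distance induced by the supremum norm on $\ell^\infty(\mathcal C)$. Define

$$\mathcal F_{n;h;\mathbf I}:=\{\xi_n(h;x;\cdot):x\in\mathbf I\},\qquad\mathbb S:=\Big\{C\mapsto\int_Cg:\ \int_{\mathbb R^d}g^2\le1\Big\},$$

and $\Delta_n(\mathbf I):=\sup_{h\in\mathcal H_n}\Delta(\mathcal F_{n;h;\mathbf I},\mathbb S)$. The next theorem is the counterpart, for convex sets, of Theorem 12.2.1 of [5].

**Theorem 2.1** *Assume (1.1). There are $c_3,c_4>0$, depending only on $d,f^*$, such that, for each $\varepsilon>0$,*

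$$\mathbb P\big(c_3\rho_n-\varepsilon\le\Delta_n(\mathbf I)\le c_4\rho_n+\varepsilon\big)\to1.$$

*In particular, $\Delta_n(\mathbf I)\to0$ in probability if and only if $d\le2$ or (1.3) holds.*

The lower bounds in both theorems come from the following proposition.

**Proposition 2.1** *Assume (1.1), let $d\ge3$, and let $\mathcal K$ be as in Theorem 1.1. There is a $c_5>0$, depending only on $d,M,\beta,f^*$, with the following property. For each sign and each $\varepsilon>0$, with probability tending to 1 there exist $x\in\mathbf I$ and $K\in\mathcal K$ such that*

$$\pm\xi_n(b_n;x;K)\ge\|K\|_2+c_5\rho_n-\varepsilon.$$

Inner and outer probabilities are understood where needed. The suprema over convex sets whose expectations we take reduce to countable ones, by approximation from outside with rational polytopes.

### 2.2 The Empirical Process Indexed by Convex Sets

**Theorem 2.2** *Let $Y_1,Y_2,\ldots$ be iid in $\mathbb R^3$. Assume that their density is bounded, has bounded support, and is bounded away from 0 on some ball. Set*

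$$\mathcal D_n:=\sup_C\big|\#\{i\le n:Y_i\in C\}-n\mathbb P(Y_1\in C)\big|,$$

*where $C$ runs over the compact convex sets. Then, for all large $n$,*

$$c'\sqrt n\,(\log n)^{3/4}\le\mathbb E\mathcal D_n\le c\sqrt n\,(\log n)^{3/4},$$

*with constants depending on the density. Moreover, $\mathcal D_n/\mathbb E\mathcal D_n\to1$ almost surely.*

*Remark 2.1*

1°) Dimension 3 is critical for this problem. For the uniform law on a square, the convex sets form a Donsker class (Bolthausen [1]). For $d\ge4$, the order $n^{(d-1)/(d+1)}$ is known; see Schmidt [17] for the lower bound, and Kur, Dagan and Rakhlin [14] and Han [12] for recent treatments.

2°) For the uniform law on $[0,1]^3$, Stute [19] bounded $\mathcal D_n/\sqrt n$ by $O((\log n)^{3/2})$. Ordinary chaining with the entropy bound of Bronshtein [2] gives $O(\log n)$. Dudley [9] proved the lower bound $(\log n)^{1/2}(\log\log n)^{-1/2-\delta}$ for each $\delta>0$. To our knowledge, the exact order was not known.

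3°) The exponent $3/4$ is that of planar matching and lower layers, found by Shor [18] and Leighton and Shor [15]. Our lower bound adapts the multiscale constructions of [9, 18]. Our upper bound uses the ellipsoid method of Coffman and Shor [4] and Talagrand [20]. Parallel bodies were used for entropy estimates by Dudley [8] and Bronshtein [2]. Lemma 2.1 below connects these last two ideas.

### 2.3 Properties of Convex Sets

Set $\alpha:=\frac12\max(d-1,1)$.

**Fact 2.1** *For each $k\ge0$, there is a family $\mathcal A_k\subset\mathcal C$, with $\log\#\mathcal A_k\le c2^k$, such that every $C\in\mathcal C$ satisfies $C^-\subset C\subset C^+$ for some $C^\pm\in\mathcal A_k$ with $|C^+\setminus C^-|\le c2^{-k/\alpha}$.*

Indeed, by [2], the nonempty members of $\mathcal C$ have an $\epsilon$-net in the Hausdorff metric with at most $\exp(c\epsilon^{-\alpha})$ elements (the case $d=1$ is elementary). One takes $\epsilon=2^{-k/\alpha}$ and the inner and outer $\epsilon$-parallel sets of these elements, intersected with $\mathbf B$.

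For $d=3$, Fact 2.1 approximates each set within $c2^{-k}$ at level $k$. We shall choose the approximations so that, for each set, these errors multiplied by $2^k$ are square summable.

**Lemma 2.1** *For nonempty compact convex sets $C,D\subset\mathbb R^d$ and $t>0$,*

$$|C\triangle D|\le|(C+t\mathbf B)\triangle(D+t\mathbf B)|.$$

*Proof* The convex function $\operatorname{dist}(\cdot,D)$ is differentiable outside $D$, with a gradient $v$ of norm 1. Set $T(x):=x+tv(x)$. Then $\operatorname{dist}(T(x),D)=\operatorname{dist}(x,D)+t$, so $T$ maps $C\setminus D$ into $(C+t\mathbf B)\setminus(D+t\mathbf B)$.

By convexity, $\langle v(x)-v(x'),x-x'\rangle\ge0$, whence $|T(x)-T(x')|\ge|x-x'|$. Thus $T$ has a 1-Lipschitz inverse, which cannot increase volume. It follows that $|C\setminus D|\le|(C+t\mathbf B)\setminus(D+t\mathbf B)|$. Exchange $C$ and $D$, and add. $\square$

The next lemma is a special case of the ellipsoid theorem of [20]. We include a direct proof.

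**Lemma 2.2** *Let $\mathcal E:=\{u\in\ell^2:\sum_{i\ge1}i^2u_i^2\le1\}$. There are finite sets $T_k\subset\ell^2$, with $\log\#T_k\le c2^k$, such that*

$$\sup_{u\in\mathcal E}\sum_{k\ge0}4^k\operatorname{dist}(u,T_k)^2\le c.$$

*Proof* Write $q=2^k$. For $u\in\mathcal E$, set $w_k^2:=\sum_ii^2u_i^2\min(i/q,q/i)$. Then $w_k\le1$ and $\sum_kw_k^2\le4$. Let $w$ be the least element of $\{1/q,2/q,\ldots,1\}$ with $w\ge w_k$. We have

$$\sum_{i>q}u_i^2\le\frac{w^2}{q^2},\qquad\frac qw(u_1,\ldots,u_q)\in\mathcal E_q:=\Big\{z\in\mathbb R^q:\sum_{i\le q}(i/q)^3z_i^2\le1\Big\}.$$

The ellipsoid $\mathcal E_q$ contains the unit ball. By comparison of volumes, it has a 1-net of cardinality at most $3^q(q^q/q!)^{3/2}\le(3e^{3/2})^q$. Let $T_k$ be the union of the dilates of this net by the $q$ possible values of $w/q$. Then $2^k\operatorname{dist}(u,T_k)\le\sqrt2\,(w_k+2^{-k})$, which gives the result. $\square$

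**Lemma 2.3** *Let $d=3$. There are families $\mathcal C_k\subset\mathcal C$, with $\log\#\mathcal C_k\le c2^k$, and maps $\pi_k:\mathcal C\to\mathcal C_k$, such that*

$$\sup_{C\in\mathcal C}\sum_{k\ge0}4^k|C\triangle\pi_kC|^2\le c.$$

*Proof* We put $\emptyset$ in each $\mathcal C_k$, with $\pi_k\emptyset=\emptyset$. For nonempty $C\in\mathcal C$, the body $\widetilde C:=C+2\mathbf B$ lies between $\mathbf B$ and $3\mathbf B$. Its gauge $\gamma_C(x):=\inf\{t>0:x\in t\widetilde C\}$ is therefore 1-Lipschitz, with values in $[\frac13,1]$ on the unit sphere $S^2$.

Let $p_C$ be the nearest-point projection onto $C$, which is 1-Lipschitz. At $z\in\partial\widetilde C$, the ball $p_C(z)+2\mathbf B$ touches $\partial\widetilde C$ from inside. Hence the outer unit normal at $z$ is unique, and equals $v(z)=(z-p_C(z))/2$. Also $\langle v(z),z\rangle\ge1$, since $\mathbf B\subset\widetilde C$. Thus $\gamma_C$ is differentiable away from 0, with

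$$\nabla\gamma_C(x)=\frac{v(z)}{\langle v(z),z\rangle},\qquad z=\frac x{\gamma_C(x)}.$$

This gradient is Lipschitz on $\{\frac12\le|x|\le2\}$, with an absolute constant. Consequently $\|(1-\Delta_{S^2})\gamma_C\|_{L^2(S^2)}\le c$, where $\Delta_{S^2}$ is the spherical Laplacian.

The eigenvalues of $1-\Delta_{S^2}$ are $1+l(l+1)$, with multiplicities $2l+1$, so the $i$-th one is at least $i/2$. In an orthonormal basis of spherical harmonics, all the $\gamma_C$ therefore lie in a fixed multiple of $\mathcal E$. By Lemma 2.1 and polar coordinates,

$$|C\triangle D|\le\frac13\int_{S^2}|\gamma_C^{-3}-\gamma_D^{-3}|\le c\,\|\gamma_C-\gamma_D\|_{L^2(S^2)}.\tag{2.1}$$

Take the sets $T_k$ of Lemma 2.2, dilated accordingly. For each $t\in T_k$, choose a nonempty $C_t\in\mathcal C$ which minimizes $\|\gamma_{C_t}-t\|$ up to $4^{-k}$. Put $\pi_kC:=C_t$, where $t$ is a point of $T_k$ nearest to $\gamma_C$. Then $\|\gamma_C-\gamma_{\pi_kC}\|\le2\operatorname{dist}(\gamma_C,T_k)+4^{-k}$, and (2.1) completes the proof. $\square$

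### 2.4 Proof of Theorem 1.1

We assume Theorem 2.1 and Proposition 2.1. Observe that

$$\Big\{\frac{nh}{2\log_+(1/h)}\Big\}^{1/2}\{f_{n;h;K}(x)-\mathbb Ef_{n;h;K}(x)\}=\sqrt{f(x)}\,\xi_n(h;x;K).$$

Each $K\in\mathcal U$ satisfies $\|K\|_2\le\sqrt M$ and $K=\int_0^M1_{\{K\ge t\}}dt$. Hence, for $g\in L^2$,

$$\Big|\xi_n(h;x;K)-\int Kg\Big|\le M\sup_{C\in\mathcal C}\Big|\xi_n(h;x;C)-\int_Cg\Big|.\tag{2.2}$$

In particular, for all $x\in\mathbf I$ and $h\in\mathcal H_n$,

$$|\xi_n(h;x;K)|\le\|K\|_2+M\Delta_n(\mathbf I).\tag{2.3}$$

Given $0<\delta<1$, choose a rectangle $\mathbf I'\subset\mathbf I$, with nonempty interior, on which $f$ attains $f^*$ and $f\ge(1-\delta)^2f^*$. By (2.2) with $g=\pm K/\|K\|_2$,

$$\sup_{x\in\mathbf I'}\pm\sqrt{f(x)}\,\xi_n(h;x;K)\ge\sqrt{f^*}\,\big\{(1-\delta)\|K\|_2-M\Delta_n(\mathbf I')\big\}.$$

Together with (2.3), this gives

$$D_n^\pm(\mathcal U)\le\sqrt{f^*}\,\big\{M\Delta_n(\mathbf I)+M\Delta_n(\mathbf I')+\delta\sqrt M\big\}.$$

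The constant $c_4$ is the same for $\mathbf I$ and $\mathbf I'$, and $\delta$ is arbitrary. This proves the upper bound in (1.2).

The lower bound is trivial for $d\le2$, since then $\rho_n\to0$. For $d\ge3$, it follows from Proposition 2.1 applied to $\mathbf I'$, with $\delta$ small.

Finally, $\log(1/b_n)=\log n-\log(nb_n)$, and $\log m=o(\psi_d(m)^2)$ for $d\ge3$. Hence $\rho_n\to0$ if and only if $\psi_d(nb_n)^2=o(\log n)$, which is (1.3). $\square$

## 3 Proofs of Theorems 2.1 and 2.2

### 3.1 Basic Inequalities

In Sects. 3.1–3.3, $Y_1,\ldots,Y_n$ are iid with a density $p$ on $\mathbb R^d$, and

$$\nu(g):=\sum_{i=1}^n\{g(Y_i)-\mathbb Eg(Y_i)\}.$$

Let $\mathcal G$ be a countable class of functions with $|g|\le1$ and $n\mathbb Eg(Y_1)^2\le v$. Bernstein's inequality gives, for $g\in\mathcal G$, $t>0$ and $u\ge1$,

$$\mathbb P\big(|\nu(g)|>u(\sqrt{vt}+t)\big)\le2e^{-c'ut}.\tag{3.1}$$

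A union bound then yields

$$\mathbb E\max_{\mathcal G}|\nu(g)|\le c(\sqrt{vt}+t)\qquad\text{when }\log(2\#\mathcal G)\le t.\tag{3.2}$$

We use the concentration inequality of Talagrand [21] in the following form, a consequence of Klein and Rio [13].

**Fact 3.1** *Set $Z:=\sup_{\mathcal G}\nu(g)$. For each $t>0$, with probability at least $1-2e^{-t}$,*

$$|Z-\mathbb EZ|\le\tfrac12\mathbb EZ+c(\sqrt{vt}+t).$$

For the next fact, see Giné, Mason and Zaitsev [11, Lemma 2.1].

**Fact 3.2** *Suppose that $\mathbb P(Y_1\in E)\le\frac12$. An event determined by the sample points in $E$ has at most twice the probability that it has for a Poisson process of intensity $np$.*

### 3.2 An Upper Bound for the Discrepancy

**Proposition 3.1** *If $m\ge1$ and $np\le m$ on $\mathbf B$, then*

$$\mathbb E\sup_{C\in\mathcal C}|\nu(C)|\le c\sqrt m\,\psi_d(m),$$

*where $c$ depends only on $d$.*

*Proof* For $d=3$, take $\mathcal C_k$ and $\pi_k$ from Lemma 2.3. For $d\ne3$, take $\mathcal C_k=\mathcal A_k$ and $\pi_kC=C^+$ from Fact 2.1. Let $N$ be the least integer with $2^N\ge m^{\alpha/(\alpha+1)}$. By Fact 2.1,

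$$\sup_{\mathcal C}|\nu(C)|\le\max_{\mathcal A_N}|\nu(C)|+cm2^{-N/\alpha}.$$

Set $\mathcal C_{-1}:=\{\emptyset\}$, redefine $\mathcal C_{N+1}:=\mathcal A_N$, and put

$$\Lambda:=\max_{0\le k\le N+1}\ \max_{C\in\mathcal C_k,\,D\in\mathcal C_{k-1}}\frac{|\nu(C)-\nu(D)|}{\sqrt{m2^k|C\triangle D|}+2^k}.$$

By (3.1), $\mathbb P(\Lambda>u)\le2\sum_k\exp\{(c-c'u)2^k\}$ for $u\ge1$. Hence $\mathbb E\Lambda\le c$. For $C\in\mathcal A_N$, sum the increments along the chain $C,\pi_NC,\ldots,\pi_0C,\emptyset$. We obtain

$$\mathbb E\sup_{\mathcal C}|\nu(C)|\le c\sqrt m\,\Big\{1+\sup_{C\in\mathcal C}\sum_{k=0}^N\big(2^k|C\triangle\pi_kC|\big)^{1/2}\Big\}+cm^{\alpha/(\alpha+1)}.$$

The last term is at most $c\sqrt m\,\psi_d(m)$. For $d\ne3$, the sum is at most $c\sum_{k\le N}2^{k(1-1/\alpha)/2}\le c\psi_d(m)$. For $d=3$, Hölder's inequality and Lemma 2.3 bound it by

$$(N+1)^{3/4}\Big\{\sum_k4^k|C\triangle\pi_kC|^2\Big\}^{1/4}\le c(\log_+m)^{3/4}.\qquad\square$$

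### 3.3 Convex Bodies of Large Discrepancy

Let $W$ be a Gaussian white noise on $\mathbb R^3$, and let $U:=(-\frac12,\frac12)^2$. For a function $g$ on $U$, put

$$S_g:=\{(u,v):u\in U,\ -1<v<g(u)\}.$$

We write $|D^2g|$ for the Hilbert–Schmidt norm of the Hessian.

**Lemma 3.1** *For integers $0\le N_0<N$, there is a finite set $\mathcal G\subset C_c^\infty(U)$ with $\log\#\mathcal G\le4^{N+1}$, whose members satisfy $|g|\le4^{-N_0}/24$ and $|D^2g|\le1$, and such that*

$$\mathbb E\max_{g\in\mathcal G}W(S_g)\ge c'(N-N_0)N^{-1/4}.$$

*Proof* Fix $\varphi\in C_c^\infty(U)$ with $0\le\varphi\le1$ and $\varphi=1$ on $\frac12U$. Let $\kappa\ge1$ bound both $|D^2\varphi|$ and the Lipschitz constant of $D^2\varphi$. Set

$$\eta:=\frac1{8\kappa\sqrt N},\qquad t_k:=\eta4^{-k}.$$

At level $k$, divide $U$ into $4^k$ squares $Q$ of side $2^{-k}$. Let $u_Q$ be the center of $Q$, let $Q^\circ$ be the concentric square of half the side, and put $\varphi_Q(u):=\varphi(2^k(u-u_Q))$.

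Start from $g_{N_0}=0$. For $N_0<k\le N$, call a square $Q$ of level $k$ *active* if $|D^2g_{k-1}|\le\frac12$ on $Q$. Choose a sign $s_Q$ for each active square, and set

$$g_k:=g_{k-1}+t_k\sum_{Q\text{ active}}s_Q\varphi_Q.$$

Call a complete sequence of choices a *run*, and let $\mathcal G$ consist of the functions $g_N$ produced by all runs. Each level changes the Hessian only on active squares, and there by at most $\eta\kappa\le\frac18$. The bounds on $\#\mathcal G$, $|g|$ and $|D^2g|$ follow.

For a given run and an active square $Q$ of level $k$, define

$$R_Q:=\{(u,v):u\in Q^\circ,\ |v-g_{k-1}(u)|<t_k/2\},\qquad|R_Q|=\eta16^{-k}/4.$$

On $Q^\circ$ we have $g_k=g_{k-1}+s_Qt_k$. The graph of $g_N$, and all regions $R_{Q'}$ of later levels, lie within vertical distance $\sum_{j>k}t_j=t_k/3$ of the graph of $g_k$. Hence the regions of one run are pairwise disjoint. Moreover, $R_Q\subset S_{g_N}$ when $s_Q=1$, and $R_Q\cap S_{g_N}=\emptyset$ when $s_Q=-1$.

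Now select a run at random by taking, level after level, $s_Q:=\operatorname{sign}W(R_Q)$. A given run is selected exactly when $s_QW(R_Q)>0$ for all its active squares, up to a null event. Its regions are disjoint, so the selected run has the same law as if fair coins had been used. Conditionally on the selection of a given run, the mean of $W(S_{g_N})$ is

$$\sum_{Q\text{ active},\ s_Q=1}\sqrt{2|R_Q|/\pi}.\tag{3.3}$$

It remains to show that each square is likely to be active. For fixed $u$, the matrices $D^2g_k(u)$ form a martingale with increments of norm at most $\eta\kappa$. Thus, for $Q$ of level $k$,

$$\mathbb E|D^2g_{k-1}(u_Q)|^2\le N\eta^2\kappa^2=\tfrac1{64}.$$

On $Q$, the matrix $D^2g_{k-1}$ differs from its value at $u_Q$ by at most $\sum_{j<k}\eta\kappa2^{j-k}\le\frac18$. By Chebyshev's inequality, $Q$ is inactive with probability at most $\frac1{64}(\frac83)^2=\frac19$. Averaging (3.3) gives

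$$\mathbb E\max_{\mathcal G}W(S_g)\ge\sum_{k=N_0+1}^N4^k\cdot\frac49\cdot\sqrt{\frac{\eta16^{-k}}{2\pi}}\ge c'(N-N_0)N^{-1/4}.\qquad\square$$

**Proposition 3.2** *Let $d\ge3$ and $0<\theta<1$, and let $\beta$ be as in Sect. 1. For all large $m$, there are numbers $0<w\le\tau$ and a finite family $\mathcal B_m$ of symmetric convex bodies with the following properties.*

*(i) We have $\tau\le cw^\beta$, and $\tau\to0$ as $m\to\infty$.*

*(ii) Each $C\in\mathcal B_m$ satisfies $(1-\tau)\mathbf B\subset C\subset(1+\tau)\mathbf B$.*

*(iii) Set $\chi_C:=(1-\operatorname{dist}(\cdot,C)/w)_+$. Whenever $\theta m\le np\le m$ on $2\mathbf B$, we have, for each sign,*

$$\mathbb E\max_{\mathcal B_m}\pm\nu(C)\ge c'\sqrt m\,\psi_d(m),\qquad\mathbb E\max_{\mathcal B_m}\pm\nu(\chi_C)\ge c'\sqrt m\,\psi_d(m).$$

*The constants depend only on $d,\theta,\beta$.*

*Proof* By Steiner's formula, $\chi_C-1_C$ vanishes outside a set of volume at most $cw$. So, with $t:=\log(2\#\mathcal B_m)$, inequality (3.2) gives

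$$\mathbb E\max_{\mathcal B_m}|\nu(\chi_C)-\nu(C)|\le c(\sqrt{mwt}+t).\tag{3.4}$$

*Case $d=3$.* Take

$$N:=\lfloor\tfrac19\log_4m\rfloor,\qquad N_0:=\lceil\beta N\rceil,\qquad\tau:=4^{-N_0},\qquad w:=4^{-N}.$$

Then (i) holds. Let $\omega(u):=\sqrt{1-|u|^2}$. With $\mathcal G$ as in Lemma 3.1, let $\mathcal B_m$ consist of the sets

$$C_g:=\{(u,v):|u|\le1,\ -\omega(u)-g(-u)\le v\le\omega(u)+g(u)\},\qquad g\in\mathcal G.$$

The Hessian of $\omega$ is at most minus the identity, so $\omega+g$ is concave. Thus $C_g$ is a symmetric convex body. Its Hausdorff distance from $\mathbf B$ is at most $\tau$, which gives (ii).

We have $|C_g\triangle C_{g'}|=2|S_g\triangle S_{g'}|$. Since $m/n\le1/(\theta|2\mathbf B|)$, the probability $q:=\mathbb P(Y_1\in C_g\triangle C_{g'})$ is at most $\frac12$ for large $m$. Hence

$$\operatorname{Var}\{\nu(C_g)-\nu(C_{g'})\}\ge nq(1-q)\ge\theta m\operatorname{Var}\{W(S_g)-W(S_{g'})\}.$$

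Let $(\Gamma_g)$ be a centered Gaussian vector with the covariance of $(\nu(C_g))$. The Sudakov–Fernique inequality and Lemma 3.1 give

$$\mathbb E\max_g\Gamma_g\ge c'\sqrt m\,(\log m)^{3/4}.\tag{3.5}$$

We pass to $\nu$ by Lindeberg's method with a smoothed maximum, as in Chatterjee [3]. The function $F(z):=s^{-1}\log\sum_ge^{sz_g}$ lies between $\max_gz_g$ and $\max_gz_g+t/s$. Its third derivative in a direction $y$ is at most $8s^2\|y\|_\infty^3$ in absolute value.

Let $\zeta_i$ be the $i$-th centered summand of $(\pm\nu(C_g))_g$, and let $\zeta_i'$ be centered Gaussian with the same covariance. With $q_0:=\mathbb P(Y_1\in2\mathbf B)\le cm/n$, we have

$$\mathbb E\|\zeta_i\|_\infty^3\le8q_0,\qquad\mathbb E\|\zeta_i'\|_\infty^3\le c(q_0t)^{3/2}\le cq_0t^{3/2}.$$

Replace the summands one at a time and apply Taylor's formula. Taking $s=m^{-1/3}$ and using $t\le c4^N\le cm^{1/9}$, we get

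$$\Big|\mathbb E\max_g\pm\nu(C_g)-\mathbb E\max_g\Gamma_g\Big|\le t/s+cs^2mt^{3/2}\le c\sqrt m.$$

The right side of (3.4) is also at most $c\sqrt m$. Thus (iii) follows from (3.5).

*Case $d\ge4$.* We use the classical construction by disjoint caps (compare [17]). For a constant $\lambda\ge1$ to be chosen, set

$$\ell:=(\lambda/m)^{1/(d+1)},\qquad\tau:=\ell^2,\qquad w:=\tau/\lambda.$$

Choose $J\asymp\ell^{1-d}$ unit vectors $e_j$ such that the $2J$ points $\pm e_j$ are $3\ell$-separated. The sets $R_j:=\{y\in\mathbf B:|\langle y,e_j\rangle|>1-\tau\}$ are disjoint, and $|R_j|\asymp\ell^{d+1}=\lambda/m$. Let $\mathcal B_m$ consist of the $2^J$ bodies obtained by removing some of the $R_j$ from $\mathbf B$. Then (i) and (ii) hold.

Each $\nu(R_j)$ is a centered binomial variable. For large $m$, its variance is of order $\lambda$ and its fourth moment is at most $c\lambda^2$. By Hölder's inequality, $\mathbb E|\nu(R_j)|\ge c'\sqrt\lambda$. Therefore

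$$\mathbb E\max_{\mathcal B_m}\pm\nu(C)=\frac12\sum_j\mathbb E|\nu(R_j)|\ge c'\sqrt\lambda\,J.$$

Since $mw=\ell^{1-d}$, the right side of (3.4) is at most $cJ$. Neither constant depends on $\lambda$. Fix $\lambda$ large. Then (iii) follows, because $J\asymp m^{(d-1)/(d+1)}=\sqrt m\,\psi_d(m)$. $\square$

*Proof of Theorem 2.2* For the upper bound, rescale so that the support lies in $\mathbf B$, and apply Proposition 3.1 with $m\asymp n$. For the lower bound, translate and rescale so that the density is bounded below on $2\mathbf B$, and apply Proposition 3.2. Changing one observation changes $\mathcal D_n$ by at most 1. The bounded differences inequality gives $\mathbb P(|\mathcal D_n-\mathbb E\mathcal D_n|>\sqrt{n\log n})\le2n^{-2}$, and the Borel–Cantelli lemma yields the last assertion. $\square$

### 3.4 Outer and Inner Bounds

We now prove the upper bound in Theorem 2.1, by discretization and Poissonization in the manner of [6, 16]. Write $L:=\log_+(1/h)$. The vectors $Y_i:=h^{-1/d}(X_i-x)$ have density $p(y)=hf(x+h^{1/d}y)$. By (1.1) and the continuity of $f$,

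$$np=(1+o(1))\,nhf(x)\ \text{ on }2\mathbf B,\qquad L\to\infty,\qquad L/(nh)\to0.\tag{3.6}$$

Here and below, limits are uniform in $x\in\mathbf I$ and $h\in\mathcal H_n$. For fixed $0<\delta<1$, set $\mathbf I_h:=\mathbf I\cap\delta h^{1/d}\mathbb Z^d$, so that $\#\mathbf I_h=O(1/h)$.

**Lemma 3.2** *Let $g$ be bounded and measurable, vanish outside $2\mathbf B$, and satisfy $\|g\|_2=1$. For all large $n$ and all $h\in\mathcal H_n$,*

$$\mathbb P\Big(\Big|\max_{x\in\mathbf I_h}\xi_n(h;x;g)-1\Big|>\delta\Big)\le h^\delta.$$

*Proof* Let $\xi^*$ be the version of $\xi_n(h;x;g)$ for a Poisson process of intensity $nf$. Fix $t\in\mathbb R$ and put $s:=tL/\sqrt{2nhf(x)L}$. By (3.6), $s\to0$ and

$$\log\mathbb Ee^{tL\xi^*}=n\int(e^{sg}-1-sg)\,p=(t^2/4+o(1))L.$$

The Gärtner–Ellis theorem, applied along arbitrary sequences $(x_n,h_n)$, gives $\mathbb P(\xi^*>u)=h^{u^2+o(1)}$ for each $u>0$.

By Fact 3.2 and a union bound, the maximum exceeds $1+\delta$ with probability at most $h^{(1+\delta)^2-1+o(1)}$.

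Next choose $\lfloor c'/h\rfloor$ points of $\mathbf I_h$ whose windows $x+2h^{1/d}\mathbf B$ are disjoint and have total probability at most $\frac12$. The corresponding Poisson variables are independent. By Fact 3.2, the maximum is below $1-\delta$ with probability at most $2\exp(-h^{(1-\delta)^2-1+o(1)})$. $\square$

Take $\delta$ small. In the rest of this subsection, $c$ depends only on $d$ and $f^*$.

Partition $\mathbb R^d$ into cubes of side $\delta$. Let $Q_1,\ldots,Q_q$ be those which meet $\mathbf B$, and let $Q_0$ be one further cube contained in $2\mathbf B$. For $C\in\mathcal C$, let $[C]$ be the union of the cubes which meet $C$. If $|z|\le\delta\sqrt d$, both $C+z$ and $[C]$ lie in $C+\delta\sqrt d\,\mathbf B$ and have volume at least $|C|$. Steiner's formula gives

$$|(C+z)\triangle[C]|\le c\delta.\tag{3.7}$$

Consider

$$\Omega(x):=\sup_{C\in\mathcal C,\ |z|\le\delta\sqrt d}|\xi_n(h;x;C+z)-\xi_n(h;x;[C])|.$$

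Apply Proposition 3.1, rescaled to $2\mathbf B$, to the sets $C+z$, and apply (3.2) to the finitely many sets $[C]$. This gives $\mathbb E\Omega(x)\le c\rho_n+o(1)$. Now use Fact 3.1 with $t=2L$ and the variance bound supplied by (3.7). For large $n$, outside an event of probability $O(h)$,

$$\max_{x\in\mathbf I_h}\Omega(x)\le c(\rho_n+\sqrt\delta).\tag{3.8}$$

Let $V\subset L^2$ be the span of $1_{Q_0},\ldots,1_{Q_q}$. Define $Z_x\in V$ by $\int Z_xg=\xi_n(h;x;g)$ for all $g\in V$. Apply Lemma 3.2 to the elements of a finite $\delta$-net of the unit sphere of $V$. Outside an event of probability $O(h^\delta)$, we obtain

$$\max_{x\in\mathbf I_h}\|Z_x\|_2\le\frac{1+\delta}{1-\delta},\qquad\sup_{g\in V,\ \|g\|_2=1}\ \min_{x\in\mathbf I_h}\|Z_x-g\|_2\le c\sqrt\delta.\tag{3.9}$$

For the second inequality, take $g$ in the net and expand $\|Z_x-g\|_2^2$ at a point $x$ where $\int Z_xg\ge1-\delta$. Assume now that (3.8) and (3.9) hold.

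*Outer bound.* Each $x\in\mathbf I$ can be written as $x'+h^{1/d}z$, with $x'\in\mathbf I_h$ and $|z|\le\delta\sqrt d$. Then

$$\xi_n(h;x;C)=\{f(x')/f(x)\}^{1/2}\,\xi_n(h;x';C+z),$$

and the first factor tends to 1. By (3.7)–(3.9), $\xi_n(h;x';C+z)$ differs from $\int_CZ_{x'}$ by at most $c(\rho_n+\sqrt\delta)$. Hence $\xi_n(h;x;\cdot)$ is within $c(\rho_n+\sqrt\delta)$ of $\mathbb S$.

*Inner bound.* Let $\|g\|_2\le1$. Define $g'\in V$ by averaging $g$ on each of $Q_1,\ldots,Q_q$, and choosing the value on $Q_0$ so that $\|g'\|_2=1$. Then $\int_{[C]}g'=\int_{[C]}g$ for all $C\in\mathcal C$. Choose $x\in\mathbf I_h$ with $\|Z_x-g'\|_2\le c\sqrt\delta$. By (3.7) and (3.8),

$$\sup_{C\in\mathcal C}\Big|\xi_n(h;x;C)-\int_Cg\Big|\le c(\rho_n+\sqrt\delta).$$

We have shown that $\Delta(\mathcal F_{n;h;\mathbf I},\mathbb S)\le c(\rho_n+\sqrt\delta)$ outside an event of probability $O(h^\delta)$. With probability $1-O(b_n^\delta)$, this holds simultaneously for all bandwidths $h'=2^{-k}b_n\in\mathcal H_n$.

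Every $h\in\mathcal H_n$ equals $\lambda h'$ for such an $h'$ and some $\frac12<\lambda\le1$, and

$$\xi_n(h;x;C)=\Big\{\frac{\log_+(1/h')}{\log_+(1/h)}\Big\}^{1/2}\lambda^{-1/2}\,\xi_n(h';x;\lambda^{1/d}C).$$

The ratio of logarithms tends to 1. The linear map $\Phi\mapsto\lambda^{-1/2}\Phi(\lambda^{1/d}\,\cdot)$ has norm at most $\sqrt2$ on $\ell^\infty(\mathcal C)$, and maps the bounded set $\mathbb S$ onto itself. Thus $\Delta_n(\mathbf I)\le c(\rho_n+\sqrt\delta)$ with probability tending to 1. Since $\delta$ is arbitrary, the upper bound in Theorem 2.1 follows.

### 3.5 Proof of Proposition 2.1

Shrinking $\mathbf I$ around a point where $f=f^*$, we may assume that $f\ge\frac34f^*$ on $\mathbf I$. Take $h:=b_n$ and $m:=\frac54nhf^*$. By (3.6), $m/2\le np\le m$ on $2\mathbf B$, for all $x\in\mathbf I$ and all large $n$.

Fix $0<r<r'<1$ with $M|r\mathbf B|\ge1$. Take $\mathcal B_m$, $\tau$ and $w$ from Proposition 3.2, with $\theta:=r^d/2$. Part (iii) of that proposition then applies to the sample $Y_i/s$, for every $s\in[r,1]$. We construct, for each of the two subclasses of $\mathcal U$, a finite family $\mathcal G_n$ and a fixed function $G_0$.

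*The class $\mathcal W$.* Take $\mathcal G_n:=\{1_{r'C}:C\in\mathcal B_m\}$ and $G_0:=1_{r'\mathbf B}$.

*The class $\mathcal U_{\beta,H}$.* Set $J:=\lfloor(r'-r)/(5\tau)\rfloor$ and $r_j:=r+5\tau j$. Let $\mathcal G_n$ consist of the functions

$$G(y):=\frac1J\sum_{j=1}^J\chi_{C_j}(y/r_j),\qquad C_1,\ldots,C_J\in\mathcal B_m,$$

and set $G_0(y):=\min\{1,(r'-|y|)_+/(r'-r)\}$.

The $j$-th summand equals 1 for $|y|\le r_j-2\tau$ and 0 for $|y|\ge r_j+2\tau$. The shells in which the summands vary are disjoint. Each level set $\{G\ge t\}$, $0<t\le1$, is therefore of the form $r_j(C_j+s\mathbf B)$, which is closed, convex and symmetric.

Moreover, $\|G-G_0\|_\infty\le c\tau$, and $G$ has Lipschitz constant at most $1/(Jrw)\le c\tau/w$. For $u:=|y-y'|$, it follows that

$$|G(y)-G(y')|\le c\min\{\tau u/w,\ \tau+u,\ 1\}\le cu^\beta.$$

In the last step we use $\tau\le cw^\beta$, with the first bound when $u\le w$ and the other two when $u>w$.

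In both constructions, for large $n$, each $G\in\mathcal G_n$ satisfies $1_{r\mathbf B}\le G\le1_{\mathbf B}$. Hence $K:=G/\int G$ belongs to the required class, provided that $H\ge H_0(d,M,\beta)$. Also, $\max_{\mathcal G_n}\|G-G_0\|_2\to0$. Since the bodies $C_j$ can be chosen separately, Proposition 3.2 gives in both cases

$$\mathbb E\max_{\mathcal G_n}\pm\nu(G-G_0)=\mathbb E\max_{\mathcal G_n}\pm\nu(G)\ge c'\sqrt m\,\psi_d(m).$$

Apply Fact 3.1 with $v=o(m)$ and $t=2L$, and take a union bound over $\mathbf I_h$. With probability tending to 1,

$$\min_{x\in\mathbf I_h}\ \max_{G\in\mathcal G_n}\pm\xi_n(h;x;G-G_0)\ge c'\rho_n-o(1).\tag{3.10}$$

By Lemma 3.2, with probability tending to 1 there is an $x\in\mathbf I_h$ such that $\pm\xi_n(h;x;G_0)\ge(1-\delta)\|G_0\|_2$. At this point $x$, choose $G$ according to (3.10). Then

$$\pm\xi_n(h;x;G)\ge\|G\|_2+c'\rho_n-\delta\|G_0\|_2-o(1).$$

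Divide by $\int G$, which lies between $|r\mathbf B|$ and $|\mathbf B|$, and take $\delta$ small. This proves Proposition 2.1. $\square$

It remains to prove the lower bound in Theorem 2.1. It is trivial for $d\le2$. For $d\ge3$, apply Proposition 2.1 with $M=2/|\mathbf B|$ and $\beta=\frac12$, and compare its conclusion with the deterministic inequality (2.3). This gives $M\Delta_n(\mathbf I)\ge c_5\rho_n-\varepsilon$ with probability tending to 1, and completes the proof of Theorem 2.1. $\square$
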